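\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sa}{\mathcal{S}_a}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for the Stochastic Estimation\\
of Mixtures of Deformable Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

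\begin{abstract}
Mixtures of deformable templates describe a population of images by a few
prototypes and by the geometric variability around each of them.
Allassonni\`ere and Kuhn estimated such mixtures with a stochastic
approximation EM algorithm driven by a hybrid Gibbs sampler. They proved its
almost sure convergence to the critical set of the penalised likelihood,
assuming that this set lies in a sublevel set of the Lyapunov function. We
give a short proof of their theorem, which also removes this assumption. A
pointwise bound on the iterates of the sampler, obtained from detailed
balance, replaces the drift conditions. Neither geometric ergodicity nor a
concentration inequality is needed, and one level-crossing argument gives
both stability and convergence. Beyond elementary facts, we use only Sard's
theorem and the convergence of martingales bounded in $L^2$.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, EM algorithm,
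Metropolis-within-Gibbs sampler, deformable templates, mixture models.

\smallskip
\noindent\textbf{AMS:} 60J22, 62L20, 62F15, 62M40.

\section{Introduction}

In computer vision and Computational Anatomy, a population of shapes is often
summarised by some reference images, the templates, and by a law for the
deformations which carry them to the observations. Allassonni\`ere, Amit and
Trouv\'e \cite{AAT} turned this description into a Bayesian mixture model, in
which each image has a hidden label and a hidden deformation. The maximum a
posteriori estimator of this model is hard to compute, because the
conditional law of the hidden variables can be neither integrated nor sampled
directly.

The Stochastic Approximation EM (SAEM) algorithm of Delyon, Lavielle and
Moulines \cite{DLM} replaces integration by simulation. Kuhn and Lavielle
\cite{KL} allowed the simulation to be done by a Markov chain, and
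Allassonni\`ere, Kuhn and Trouv\'e \cite{AKT} treated the unbounded hidden
variables of the model with one template. For mixtures, Allassonni\`ere and
Kuhn \cite{AK} draw the labels from weights estimated by auxiliary chains.
Their main theorem states that this algorithm, truncated on random
boundaries, converges almost surely to the critical set.

The proof in \cite{AK} obtains a small set and drift inequalities by studying
products of orthogonal projections. It then appeals to the theory of
geometric ergodicity \cite{MT,AMP}, to an exponential inequality for Markov
chains, to properties of the Lyapunov function taken from \cite{AKT}, and to
a variant of the stability theorem of \cite{DLM} whose proof is omitted. It
also needs a hypothesis on the critical set, called (A2), which is left
unverified. Later results on SAEM with approximate simulation \cite{AC,GKDG}
and on truncated stochastic approximation \cite{FMSV} are general theorems,
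whose hypotheses must still be checked for the sampler at hand. For instance,
\cite{FMSV} assumes geometric ergodicity and a compact critical set, and the
almost sure result of \cite{GKDG} holds on the event that the iterates remain
in a compact set. We know of no other proof for the algorithm of \cite{AK}.

The goal of this paper is a direct proof, without (A2). It rests on two
observations. First, an update of the sampler can be followed along one
coordinate line. It preserves the target measure on that line, and it turns
part of a point mass into a measure bounded by a multiple of the target.
This gives a Gaussian bound on all the iterates at once
(Lemma~\ref{lem:dom}). Little else is needed about the sampler, because its
bias only has to tend to zero, at no particular rate. Second, the iterates
eventually stop crossing any given noncritical level of the Lyapunov function
upwards. One high level of this kind gives stability, and a dense set of them
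gives convergence.

Several ideas come from earlier work. The Lyapunov function, the formula for
its gradient and the use of Sard's theorem are found in \cite{DLM}.
Level-crossing arguments which require no bound on the critical set are used
by Chen \cite[Chapter~2]{Chen}. We absorb the noise by adding the tail of its
localised series to the iterates, as in Lelong \cite{Lelong}. The contraction
in Lemma~\ref{lem:erg} is Doeblin's argument (see \cite{MT}), applied on a
ball. Lemma~\ref{lem:dom} extends to a deterministic starting point the
familiar ``warm start'' principle, by which a bound by a multiple of the
stationary law persists in time. We have not found it in the literature. Its
closest relative is the fact that the law of the chain is absolutely
continuous once every coordinate has moved, proved by Roberts and Rosenthal
\cite{RR}; see also \cite{Forre}.

Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the
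algorithm. Section~\ref{sec:conv} contains a deterministic convergence
criterion and the main theorem. The latter is proved in
Section~\ref{sec:proof}, and Section~\ref{sec:concl} discusses the scope of
the argument.

\section{The observation model}\label{sec:model}

\subsection{Templates and deformations}

The data $\by=(y_1,\dots,y_n)$ are images observed at the points
$(v_u)_{u\in\Lambda}$ of a finite grid. A template is a combination
$\sum_{j\le k_p}\alpha^jK_p(\cdot,v_{p,j})$ of kernels centred at fixed
landmarks. A displacement field $z_\beta$ is built in the same way from a
kernel $K_g$ and coefficients $\beta\in\R^{2k_g}$. On the grid, the deformed
template is the vector $K_p^\beta\alpha$, where
\[
K_p^\beta(u,j)=K_p\bigl(v_u-z_\beta(v_u),v_{p,j}\bigr).
\]
We use only that $\beta\mapsto K_p^\beta$ is measurable and bounded, as it is
for the Gaussian kernels of \cite{AK}. This boundedness is implicit in
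\cite{AK}, where both the absorbing set and the lower bound on the acceptance
rate depend on it.

\subsection{The parametric model and its prior}

There are $T$ components. As in the convergence theorem of \cite{AK}, their
noise variances $\sigma_t^2>0$ are fixed. The parameter is
$\eta=(\alpha_t,\Gamma_t,\rho_t)_{1\le t\le T}$, where
$\alpha_t\in\R^{k_p}$, the matrices $\Gamma_t$ are positive definite, and the
weights $\rho_t$ are positive with sum one. Let $f_t$ be the density of
$\mathcal N(0,\Gamma_t)$ on $\R^{2k_g}$, and let $g_{i,t}(\beta)$ be the
density of $\mathcal N(K_p^\beta\alpha_t,\sigma_t^2\Id)$ at $y_i$. The hidden
variables are the deformations $\bb=(\beta_i)_{i\le n}\in\R^N$, with
$N=2nk_g$, and the labels $\bt\in\{1,\dots,T\}^n$. The joint density is
\begin{equation}\label{eq:joint}
q(\by,\bb,\bt,\eta)=\nu(\eta)\prod_{i=1}^n
\rho_{\tau_i}\,f_{\tau_i}(\beta_i)\,g_{i,\tau_i}(\beta_i),
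\end{equation}
with the conjugate prior
\[
\nu(\eta)\propto\prod_{t=1}^T\rho_t^{a_\rho}(\det\Gamma_t)^{-a_g/2}
\exp\Bigl(-\frac{a_g}2\tr(\Gamma_t^{-1}\Sigma_g)
-\frac12(\alpha_t-\mu_p)^\top\Sigma_p^{-1}(\alpha_t-\mu_p)\Bigr).
\]
Here $a_\rho>0$, $a_g\ge4k_g+1$, and $\Sigma_p,\Sigma_g$ are positive
definite. We write $\pi_\eta$ for the law of $(\bb,\bt)$ given $\by$ and
$\eta$. The penalised log-likelihood is
\[
l(\eta)=\log\sum_{\bt}\int_{\R^N}q(\by,\bb,\bt,\eta)\,d\bb .
\]

\section{Parameter estimation by a stochastic EM algorithm}\label{sec:algo}

\subsection{Sufficient statistics and maximisation}

Let $S(\bb,\bt)$ collect, for $1\le t\le T$, the statistics
\[
(S_{0,t},\dots,S_{4,t})=\sum_{i:\,\tau_i=t}
\bigl(1,\ (K_p^{\beta_i})^\top y_i,\ (K_p^{\beta_i})^\top K_p^{\beta_i},\
\beta_i\beta_i^\top,\ |y_i|^2\bigr).
\]
It takes values in a Euclidean space, the symmetric matrices being given the
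Frobenius product. Expanding \eqref{eq:joint} gives
\[
\log q(\by,\bb,\bt,\eta)=L(S(\bb,\bt);\eta),\qquad
L(s;\eta)=\log\nu(\eta)+\langle s,\phi(\eta)\rangle ,
\]
where $\phi$ is smooth and its block paired with $s_{3,t}$ is
$-\frac12\Gamma_t^{-1}$.

Let $\Sa$ be the closed convex hull of the range of $S$. On $\Sa$ we have
$0\le s_{0,t}\le n$, the matrices $s_{2,t}$ and $s_{3,t}$ are positive
semidefinite, and all blocks other than the $s_{3,t}$ are bounded. Let
$\cS\supset\Sa$ be an open set on which $s_{0,t}+\min(a_\rho,a_g)>0$ and the
matrices $s_{2,t}+\sigma_t^2\Sigma_p^{-1}$ and $s_{3,t}+a_g\Sigma_g$ are
positive definite. For $s\in\cS$, the maximiser $\hat\eta(s)$ of
$L(s;\cdot)$ is the smooth function of $s$ given by
\begin{equation}\label{eq:M}
\hat\alpha_t=(s_{2,t}+\sigma_t^2\Sigma_p^{-1})^{-1}
(s_{1,t}+\sigma_t^2\Sigma_p^{-1}\mu_p),\qquad
\hat\Gamma_t=\frac{s_{3,t}+a_g\Sigma_g}{s_{0,t}+a_g},\qquad
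\hat\rho_t\propto s_{0,t}+a_\rho .
\end{equation}

\begin{remark}
We follow the definition of $\hat\eta$ in \cite{AK} as the critical point
which maximises $L$. The formulas displayed there carry extra factors
$s_{0,t}$, which correspond to statistics divided by the size of the
component. The bound $|\alpha_t|<R$ imposed there does not enter the
maximisation step, and we shall not need it.
\end{remark}

\subsection{The transition step: a hybrid Gibbs sampler}\label{sec:gibbs}

Let $f$ be the density of $\mathcal N(0,\Gamma)$ on $\R^d$, and let $g$ be
positive, bounded and measurable. The target is the probability density
$\pi\propto gf$. From a point $x$, the kernel $\Pi_j$ redraws the $j$th
coordinate from its conditional density $q_j(\cdot\,|\,x^{-j})$ under $f$,
and accepts the new point $x'$ with probability $\min(1,g(x')/g(x))$. The
\emph{hybrid Gibbs sampler of $(\Gamma,g)$} is the sweep
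$\Pi=\Pi_1\cdots\Pi_d$.

Given $\eta$ and an integer $J\ge1$, the hidden variables are simulated as
follows.
\begin{enumerate}
\item For each $i$ and $t$, run the sampler of $(\Gamma_t,g_{i,t})$ from a
point $\xi_0$. From its successive states
$\xi^{(1)}_{t,i},\dots,\xi^{(J)}_{t,i}$, compute
\[
M_{i,t}=\frac1J\sum_{\ell=1}^J\frac1{g_{i,t}(\xi^{(\ell)}_{t,i})}\,.
\]
\item Given these chains, draw the label vector $\bt$ with probability
\begin{equation}\label{eq:weights}
\prod_{i=1}^n\frac{\rho_{\tau_i}/M_{i,\tau_i}}{\sum_t\rho_t/M_{i,t}}\,.
\end{equation}
\item Draw $\bb$ by $J$ sweeps, from a point $\bb_0$, of the sampler on
$\R^N$ with $\Gamma=\mathrm{diag}(\Gamma_{\tau_1},\dots,\Gamma_{\tau_n})$ and
$g(\bb)=\prod_ig_{i,\tau_i}(\beta_i)$.
\end{enumerate}
The factors in \eqref{eq:weights} are the weights $p_J$ of \cite{AK}, since
$f_t(\xi)/q(y_i,\xi,t\,|\,\eta)=1/(\rho_tg_{i,t}(\xi))$. We denote the law of
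the output $(\bb,\bt)$ by $Q_{\eta,J}$. The starting points lie in fixed
compact sets and may be chosen anew at each iteration. All our estimates are
uniform in them, so we leave them out of the notation.

\subsection{Truncation on random boundaries}

The iterates are truncated in the manner of Chen and Zhu \cite{CZ}. Take
compact sets $\K_m\subset\operatorname{int}\K_{m+1}$, $m\ge0$, with union
$\cS$ and with $\K_0\subset\Sa$. Every compact subset of $\cS$ is then
contained in some $\K_m$. Start from $s_0\in\cS$ and $\kappa_0=0$. At
iteration $k\ge1$, set $\eta_{k-1}=\hat\eta(s_{k-1})$, draw $(\bb_k,\bt_k)$
from $Q_{\eta_{k-1},J_k}$, and put
\begin{equation}\label{eq:sa}
\bar s_k=s_{k-1}+\Delta_k\bigl(S(\bb_k,\bt_k)-s_{k-1}\bigr),
\end{equation}
\begin{equation}\label{eq:trunc}
(s_k,\kappa_k)=
\begin{cases}
(\bar s_k,\ \kappa_{k-1})&\text{if }\bar s_k\in\K_{\kappa_{k-1}},\\
(\tilde s_k,\ \kappa_{k-1}+1)&\text{otherwise.}
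\end{cases}
\end{equation}
In the second case we call $k$ a \emph{truncation time}. As in Algorithm~1 of
\cite{AK}, the restart point $\tilde s_k$ is any measurably chosen point of
$\K_0$.

\section{Convergence of the multicomponent procedure}\label{sec:conv}

We begin with a deterministic statement, in which $\Sa\subset\cS$ may be any
subsets of a Euclidean space with $\cS$ open, and the sets $\K_m$ are as
above.

\begin{theorem}\label{thm:SA}
Let $h$ be a continuous vector field and $w$ a $C^1$ function on $\cS$. Put
$F=\langle\nabla w,h\rangle$ and $\cL'=\{s\in\cS:F(s)=0\}$. Let $(s_k)$
follow \eqref{eq:trunc} with
\begin{equation}\label{eq:RM}
\bar s_k=s_{k-1}+\Delta_k\bigl(h(s_{k-1})+e_k+r_k\bigr).
\end{equation}
Assume the following.
\begin{description}
\item[(H1)] $\Delta_k>0$, $\Delta_k\to0$ and $\sum_k\Delta_k=\infty$. For all
large $k$, $s_{k-1}\in\Sa$ implies $\bar s_k\in\Sa$.
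\item[(H2)] $F\le0$, the set $w(\cL')$ has empty interior, and
$\{s\in\Sa:w(s)\le c\}$ is compact for every $c\in\R$.
\item[(H3)] For every $m$, the series
$\sum_k\Delta_ke_k\one_{s_{k-1}\in\K_m}$ converges and
$r_k\one_{s_{k-1}\in\K_m}\to0$.
\end{description}
Then there are finitely many truncation times, $w(s_k)$ converges, and
$\dist(s_k,\cL')\to0$.
\end{theorem}

\begin{proof}
\emph{Level crossings.} Fix $m$, and put
\[
I=\{k:s_{k-1}\in\K_m\},\qquad u_k=s_k+\sum_{j\in I,\ j>k}\Delta_je_j ,
\]
so that $u_k-s_k\to0$. As $k\to\infty$ in $I$, we have
$\bar s_k-s_{k-1}\to0$, and hence eventually $\bar s_k\in\K_{m+1}$. A
truncation at such a time requires $\kappa_{k-1}\le m$ and increases
$\kappa$. Thus $I$ contains only finitely many truncation times. For large
$k\in I$, it follows that
\begin{equation}\label{eq:step}
u_k-u_{k-1}=\Delta_k\bigl(h(s_{k-1})+o(1)\bigr),\qquad
w(u_k)-w(u_{k-1})=\Delta_k\bigl(F(s_{k-1})+o(1)\bigr),
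\end{equation}
the second relation by the uniform continuity of $\nabla w$ on $\K_{m+1}$.
Consequently,
\begin{equation}\label{eq:barrier}
\text{if $c\notin w(\cL')$, only finitely many $k\in I$ satisfy }
w(u_{k-1})\le c<w(u_k).
\end{equation}
Otherwise a cluster point $s$ of the corresponding points $s_{k-1}$ would
satisfy $w(s)=c$ and $F(s)\ge0$, so that $c\in w(\cL')$.

\emph{Stability.} Suppose that there are infinitely many truncation times.
Choose $c>\max_{\K_0}w$ outside $w(\cL')$, and then $m$ with
$\K_m\supset\{s\in\Sa:w(s)\le c+1\}$. The property
\[
(P_k):\qquad s_k\in\K_m\cap\Sa\quad\text{and}\quad w(u_k)\le c
\]
holds at every sufficiently late truncation time, since then $s_k\in\K_0$.
If $k$ is large and $(P_{k-1})$ holds, then $k\in I$, so $k$ is not a
truncation time and $s_k=\bar s_k\in\Sa$. By \eqref{eq:barrier},
$w(u_k)\le c$. Hence $w(s_k)\le c+1$, and $(P_k)$ holds. By induction the
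truncations stop, a contradiction.

\emph{Convergence.} We can now choose $m$ so that $\K_m$ contains the whole
sequence, and then $I$ contains every $k\ge1$. The bounded sequence $w(u_k)$
converges, since otherwise a level $c\notin w(\cL')$ strictly between its
lower and upper limits would contradict \eqref{eq:barrier}. Therefore
$w(s_k)$ converges too.

Suppose that a cluster point $s$ of $(s_k)$ has $F(s)<0$. By
\eqref{eq:step}, there are $\delta,C>0$ such that, for all large $k$ with
$|u_{k-1}-s|\le2\delta$,
\[
\Delta_k+|u_k-u_{k-1}|\le C\bigl(w(u_{k-1})-w(u_k)\bigr).
\]
Take a large $k_0$ with $|u_{k_0}-s|\le\delta$ and
$C|w(u_{k_0})-w(u_k)|\le\delta$ for all $k>k_0$. Summing the last inequality,
we obtain by induction on $k>k_0$ that
$\sum_{k_0<j\le k}\Delta_j+|u_k-u_{k_0}|\le\delta$. This contradicts
$\sum_j\Delta_j=\infty$. So all cluster points of $(s_k)$ lie in $\cL'$, and
compactness gives $\dist(s_k,\cL')\to0$.
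\end{proof}

We return to the algorithm of Section~\ref{sec:algo}. Writing $\mu(\varphi)$
for $\int\varphi\,d\mu$, we set
\[
w(s)=-l(\hat\eta(s)),\qquad h(s)=\pi_{\hat\eta(s)}(S)-s,\qquad
\cL'=\{s\in\cS:\langle\nabla w(s),h(s)\rangle=0\}.
\]
Then \eqref{eq:sa} takes the form \eqref{eq:RM}, with the excitation and
remainder terms
\begin{equation}\label{eq:er}
e_k=S(\bb_k,\bt_k)-Q_{\eta_{k-1},J_k}(S),\qquad
r_k=Q_{\eta_{k-1},J_k}(S)-\pi_{\eta_{k-1}}(S).
\end{equation}

\begin{theorem}\label{thm:main}
Assume that
\begin{description}
\item[(A1)] $\Delta_k>0$, $\sum_k\Delta_k=\infty$,
$\sum_k\Delta_k^2<\infty$, and the positive integers $J_k$ tend to infinity.
\end{description}
Then, for every $s_0\in\cS$, almost surely there are finitely many truncation
times, $w(s_k)$ converges, and
\[
\lim_{k\to\infty}\dist(s_k,\cL')=0 .
\]
\end{theorem}

This contains the main theorem of \cite[Section~4]{AK}. That theorem further
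assumes that $(\Delta_k)$ is non-increasing, that $s_0\in\K_0$ with $\K_0$ in
the range of $S$, and that $\cL'$ lies in a sublevel set of $w$, which is
hypothesis (A2). The proof, given in the next section, consists in checking
(H1)--(H3).

\begin{corollary}
Under {\rm(A1)}, $\dist(\eta_k,\cL)\to0$ almost surely, where $\cL$ is the
set of critical points of $l$ in $\hat\eta(\cS)$.
\end{corollary}

\begin{proof}
The differential of $\hat\eta$ is onto. Indeed, by \eqref{eq:M}, the
variables $s_{0,t}$ move $\hat\rho$ in every direction of the simplex, while
$s_{1,t}$ and $s_{3,t}$ move $\hat\alpha_t$ and $\hat\Gamma_t$ freely and
separately. Lemma~\ref{lem:lyap} below shows that $\nabla w=0$ on $\cL'$, so
the chain rule gives $\hat\eta(\cL')\subset\cL$. The result follows because
$\hat\eta$ is continuous and $(s_k)$ stays in a compact subset of $\cS$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

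Condition (H1) follows from (A1), since $\Sa$ is convex and $\Delta_k\le1$
for large $k$.

\subsection{The Lyapunov function}

\begin{lemma}\label{lem:lyap}
The functions $w$ and $h$ are $C^\infty$, we have $\cL'=\{\nabla w=0\}$, and
{\rm(H2)} holds.
\end{lemma}

\begin{proof}
The Laplace transform
$Z(\theta)=\sum_{\bt}\int e^{\langle S(\bb,\bt),\theta\rangle}d\bb$ is finite
on the open set where the blocks of $\theta$ paired with the $S_{3,t}$ are
negative definite, because the other statistics are bounded. On this set,
which contains every $\phi(\eta)$, it is therefore $C^\infty$ and can be
differentiated under the integral. Since
\[
l(\eta)=\log\nu(\eta)+\log Z(\phi(\eta)),\qquad
\pi_\eta(S)=(\nabla\log Z)(\phi(\eta)),
\]
the functions $w$ and $h$ are $C^\infty$.

Let $\Phi(s)=L(s;\hat\eta(s))=\max_\eta L(s;\eta)$. This smooth function lies
above the affine function $L(\cdot\,;\hat\eta(s))$ and touches it at $s$.
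Hence $\nabla\Phi(s)=\phi(\hat\eta(s))$, and the Hessian $H(s)$ of $\Phi$ is
positive semidefinite. We can thus write
\[
w(s)=-\Phi(s)+\langle s,\nabla\Phi(s)\rangle-\log Z(\nabla\Phi(s)),
\qquad\text{whence}\qquad \nabla w=-Hh .
\]
So $F=-\langle Hh,h\rangle\le0$, with equality exactly when $Hh=0$, that is,
when $\nabla w=0$. Sard's theorem \cite{Sard} states that the critical values
of a $C^\infty$ real function on an open subset of a Euclidean space form a
Lebesgue null set. In particular, $w(\cL')$ has empty interior.

Finally, the $g_{i,t}$ are bounded above uniformly in $\eta$, so
$l-\log\nu$ is bounded above. By \eqref{eq:M} and the form of $\nu$, there is
a constant $C$ such that
\[
w(s)\ge\frac{a_g}2\sum_t\log\det(s_{3,t}+a_g\Sigma_g)-C,\qquad s\in\Sa .
\]
The eigenvalues of these matrices are bounded away from zero, and the largest
of them all tends to infinity as $|s|\to\infty$ in $\Sa$. The closed sets
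$\{s\in\Sa:w(s)\le c\}$ are therefore bounded.
\end{proof}

\subsection{The hybrid Gibbs sampler}

Let $\Pi$ be the sampler of a pair $(\Gamma,g)$ on $\R^d$ such that, for some
$A\ge1$,
\begin{equation}\label{eq:class}
A^{-1}\Id\le\Gamma\le A\,\Id,\qquad A^{-1}\le g\le A .
\end{equation}
Every proposal is then accepted with probability at least $a=A^{-2}$. The
Gaussian density $q_j$ has variance $1/(\Gamma^{-1})_{jj}\in[A^{-1},A]$, so
$q_j\le A$. We write $\pi$ both for the target law and for its density,
$\pi\mu$ for the measure with density $\pi$ with respect to a measure $\mu$,
and $\lambda$ for Lebesgue measure on $\R$.

\begin{lemma}\label{lem:dom}
The law $\pi$ is invariant under $\Pi$. For all $x\in\R^d$ and $J\ge0$,
\begin{equation}\label{eq:dom}
\Pi^J(x,dz)\le\frac{\pi(z)}{\pi(x)}\,
\bigotimes_{j=1}^d\bigl(\delta_{x^j}+A^3\lambda\bigr)(dz^j).
\end{equation}
\end{lemma}

\begin{proof}
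The kernel $\Pi_j$ acts separately on each line parallel to the $j$th axis.
Fix such a line, and regard $\pi$, $g$ and $q_j$ as functions of the $j$th
coordinate $b$, so that $\pi(b)\propto g(b)q_j(b)$. Accepted moves from $b$
have the density $\gamma(b,b')=q_j(b')\min(1,g(b')/g(b))$, which satisfies
\[
\pi(b)\gamma(b,b')=\pi(b')\gamma(b',b)\le A\,\pi(b'),\qquad
\int\gamma(b,b')\,db'\ge a .
\]
On this line we therefore have
\begin{equation}\label{eq:line}
(\pi\lambda)\Pi_j=\pi\lambda,\qquad
(\pi\delta_b)\Pi_j\le(1-a)\,\pi\delta_b+A\,\pi\lambda .
\end{equation}
Integrating the first relation over the lines gives the invariance of $\pi$.

For $0\le p\le1$, put $\mu_{j,p}=p\,\delta_{x^j}+(1-p)A^3\lambda$. Since
$A=aA^3$, \eqref{eq:line} shows that
\[
(\pi\mu_{j,p})\Pi_j\le\pi\mu_{j,(1-a)p}
\]
on every line. Integrating over the other coordinates, we see that $\Pi_j$
sends a measure bounded by
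$\pi\,(\mu_{1,p_1}\otimes\dots\otimes\mu_{d,p_d})$ to a measure with a bound
of the same form, $p_j$ being replaced by $(1-a)p_j$. The measure
$\pi(x)\delta_x$ is the case $p_1=\dots=p_d=1$. Thus $\pi(x)\Pi^J(x,\cdot)$
has such a bound for every $J$, and \eqref{eq:dom} follows from
$\mu_{j,p}\le\delta_{x^j}+A^3\lambda$.
\end{proof}

Let $\|\cdot\|$ be the total variation norm, and let $\E_x$ denote
expectation for the chain $(\xi^{(\ell)})$ with kernel $\Pi$ started at $x$.

\begin{lemma}\label{lem:erg}
Fix $d$, $A$ and $R$. The following statements hold uniformly over the pairs
satisfying \eqref{eq:class}, the points $|x|\le R$ and the measurable
functions $\varphi:\R^d\to[0,1]$.
\begin{enumerate}
\item[(i)] The fourth moments of $\pi$ and of all the laws $\Pi^J(x,\cdot)$,
$J\ge0$, are bounded.
\item[(ii)] $\|\Pi^J(x,\cdot)-\pi\|\to0$ as $J\to\infty$.
\item[(iii)]
$\E_x\bigl(\frac1J\sum_{\ell=1}^J\varphi(\xi^{(\ell)})-\pi(\varphi)\bigr)^2
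\to0$ as $J\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants below depend only on $d,A,R$ and, once it is chosen, on $\eps$.

(i) Since $A^{-2}f\le\pi\le A^2f$, the value $\pi(x)$ is bounded away from
zero and $|z|^4\pi(z)\le C\prod_je^{-(z^j)^2/(4A)}$. Integrate this bound
against Lebesgue measure, and against the product measure in \eqref{eq:dom}.

(ii) Let $\eps>0$. By (i), there is a ball $B$ whose complement has mass at
most $\eps$ under $\pi$ and under every $\Pi^J(x,\cdot)$. Keeping only the
sweeps in which all proposals are accepted, we get
\[
\Pi(v,dz)\ge a^d\prod_{j=1}^d
q_j(z^j\,|\,z^1,\dots,z^{j-1},v^{j+1},\dots,v^d)\,dz .
\]
For $v,z\in B$, these Gaussian densities have bounded means and variances in
$[A^{-1},A]$, so they are bounded away from zero. Hence
$\Pi(v,\cdot)\ge cU$ for $v\in B$, where $U$ is the uniform law on $B$ and
$0<c\le1$.

Let $\zeta^+-\zeta^-$ be the Jordan decomposition of $\Pi^J(x,\cdot)-\pi$,
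and let $D_J$ be the common mass of $\zeta^+$ and $\zeta^-$. Since
$\zeta^+\le\Pi^J(x,\cdot)$ and $\zeta^-\le\pi$, both give $B$ a mass at least
$D_J-\eps$. So $\zeta^+\Pi$ and $\zeta^-\Pi$ both dominate $c(D_J-\eps)U$.
This common part cancels in their difference, which is
$\Pi^{J+1}(x,\cdot)-\pi$. Therefore
\[
D_{J+1}\le D_J-c(D_J-\eps),\qquad\text{and so}\qquad D_J\le\eps+(1-c)^J .
\]
As $\eps$ is arbitrary, (ii) follows.

(iii) Keep $\eps$ and $B$, and put $\bar\varphi=\varphi-\pi(\varphi)$, so
that $|\bar\varphi|\le1$. By (ii) for starting points in $B$, there is $m_0$
such that $|\Pi^m\bar\varphi|\le\eps$ on $B$ for all $m\ge m_0$. For such $m$
and every $\ell$, the Markov property gives
\[
\bigl|\E_x\bigl[\bar\varphi(\xi^{(\ell)})\,\bar\varphi(\xi^{(\ell+m)})\bigr]\bigr|
\le\E_x\bigl|\Pi^m\bar\varphi(\xi^{(\ell)})\bigr|
\le\eps+\Pi^\ell(x,B^c)\le2\eps .
\]
Expanding the square bounds the expectation in (iii) by $2\eps+2m_0/J$.
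\end{proof}

\subsection{The remainder and excitation terms}

It remains to check (H3). Fix $m$, and let $\eta$ range over the compact set
$\hat\eta(\K_m)$. Since $K_p^\beta$ is bounded, all the samplers of
Section~\ref{sec:gibbs} satisfy \eqref{eq:class} with a single constant $A$.
The bounds and limits below are therefore uniform in $\eta$ and in the
starting points.

Consider first the labels. By Lemma~\ref{lem:erg}(iii) with
$\varphi=1/(Ag_{i,t})$, the average $M_{i,t}$ converges in $L^2$ to the
stationary mean of $1/g_{i,t}$, which is $1/\int g_{i,t}f_t$. The expression
\eqref{eq:weights} is a Lipschitz function of $(M_{i,t})\in[A^{-1},A]^{nT}$,
uniformly in $\rho$, because each denominator $\sum_t\rho_t/M_{i,t}$ is at
least $A^{-1}$. Its expectation, which is the probability of $\bt$ under
$Q_{\eta,J}$, thus tends to
\[
\prod_{i=1}^n\frac{\rho_{\tau_i}\int g_{i,\tau_i}f_{\tau_i}}
{\sum_t\rho_t\int g_{i,t}f_t}\,.
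\]
By \eqref{eq:joint}, this is the probability of $\bt$ under $\pi_\eta$. Given
$\bt$, the sampler which produces $\bb$ has target
$\pi_\eta(\cdot\,|\,\bt)$. As there are finitely many label vectors,
Lemma~\ref{lem:erg}(ii) yields $\|Q_{\eta,J}-\pi_\eta\|\to0$ as
$J\to\infty$.

Next, $|S(\bb,\bt)|$ is at most a constant times $1+|\bb|^2$. By
Lemma~\ref{lem:erg}(i), there is $C$ such that
\begin{equation}\label{eq:L2}
Q_{\eta,J}(|S|^2)+\pi_\eta(|S|^2)\le C\qquad\text{for all }J\ge1 .
\end{equation}
The Cauchy--Schwarz inequality for the measure $|Q_{\eta,J}-\pi_\eta|$ now
gives
\[
|Q_{\eta,J}(S)-\pi_\eta(S)|\le\bigl(C\,\|Q_{\eta,J}-\pi_\eta\|\bigr)^{1/2}
\longrightarrow0 .
\]
Since $J_k\to\infty$, this proves that $r_k\one_{s_{k-1}\in\K_m}\to0$.

Finally, let $\mathcal F_{k-1}$ be generated by everything chosen before the
chains of iteration $k$ are run, including their starting points. By
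\eqref{eq:er} and \eqref{eq:L2}, the variables
$\Delta_ke_k\one_{s_{k-1}\in\K_m}$ are martingale differences for this
filtration, with second moments at most $C\Delta_k^2$. Their partial sums
form a martingale bounded in $L^2$, and such a martingale converges almost
surely \cite{HH}.

Hence (H3) holds almost surely, for all integers $m$ simultaneously.
Theorem~\ref{thm:SA} applies to almost every trajectory, which proves
Theorem~\ref{thm:main}. \qed

\section{Conclusion and discussion}\label{sec:concl}

The algorithm of \cite{AK} converges under conditions on the step sizes and
on the chain lengths alone, and the latter may grow arbitrarily slowly. We
have not shown that hypothesis (A2) holds. It is unnecessary, because
stability requires only one noncritical level above the restart set, and
Sard's theorem supplies it.

Two limitations of \cite{AK} remain. The noise variances are fixed, and the
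limit points are critical points which need not be maxima. The argument also
gives no geometric rate for the sampler. It can do without one because the
chains are restarted in a compact set and run for $J_k\to\infty$ sweeps. It
does not cover the algorithms of \cite{KL,AKT}, where a single chain makes
one transition per iteration.

\begin{thebibliography}{99}

\bibitem{AAT} S.~Allassonni\`ere, Y.~Amit and A.~Trouv\'e.
Towards a coherent statistical framework for dense deformable template
estimation. \emph{J. R. Stat. Soc. Ser. B}, 69:3--29, 2007.

\bibitem{AC} S.~Allassonni\`ere and J.~Chevallier.
A new class of stochastic EM algorithms. Escaping local maxima and handling
intractable sampling. \emph{Comput. Statist. Data Anal.}, 159:107159, 2021.

\bibitem{AK} S.~Allassonni\`ere and E.~Kuhn.
Stochastic algorithm for Bayesian mixture effect template estimation.
\emph{ESAIM Probab. Stat.}, 14:382--408, 2010. arXiv:0802.1521.

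\bibitem{AKT} S.~Allassonni\`ere, E.~Kuhn and A.~Trouv\'e.
Construction of Bayesian deformable models via a stochastic approximation
algorithm: a convergence study. \emph{Bernoulli}, 16:641--678, 2010.
arXiv:0706.0787.

\bibitem{AMP} C.~Andrieu, \'E.~Moulines and P.~Priouret.
Stability of stochastic approximation under verifiable conditions.
\emph{SIAM J. Control Optim.}, 44:283--312, 2005.

\bibitem{Chen} H.-F.~Chen.
\emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem{CZ} H.-F.~Chen and Y.-M.~Zhu.
Stochastic approximation procedures with randomly varying truncations.
\emph{Sci. Sinica Ser. A}, 29:914--926, 1986.

\bibitem{DLM} B.~Delyon, M.~Lavielle and \'E.~Moulines.
Convergence of a stochastic approximation version of the EM algorithm.
\emph{Ann. Statist.}, 27:94--128, 1999.

\bibitem{Forre} P.~Forr\'e.
A direct route to Markov chain convergence via asymptotic equivalence with
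the target. arXiv:2608.03353, 2026.

\bibitem{FMSV} G.~Fort, \'E.~Moulines, A.~Schreck and M.~Vihola.
Convergence of Markovian stochastic approximation with discontinuous
dynamics. \emph{SIAM J. Control Optim.}, 54:866--893, 2016. arXiv:1403.6803.

\bibitem{GKDG} S.~Gruffaz, K.~Kim, A.~Oliviero Durmus and J.~R.~Gardner.
Stochastic approximation with biased MCMC for expectation maximization.
\emph{Proc. AISTATS}, PMLR 238, 2024. arXiv:2402.17870.

\bibitem{HH} P.~Hall and C.~C.~Heyde.
\emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{KL} E.~Kuhn and M.~Lavielle.
Coupling a stochastic approximation version of EM with an MCMC procedure.
\emph{ESAIM Probab. Stat.}, 8:115--131, 2004.

\bibitem{Lelong} J.~Lelong.
Almost sure convergence of randomly truncated stochastic algorithms under
verifiable conditions. \emph{Statist. Probab. Lett.}, 78:2632--2636, 2008.
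arXiv:0706.0841.

\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie.
\emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{RR} G.~O.~Roberts and J.~S.~Rosenthal.
Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov
chains. \emph{Ann. Appl. Probab.}, 16:2123--2139, 2006.

\bibitem{Sard} A.~Sard.
The measure of the critical values of differentiable maps.
\emph{Bull. Amer. Math. Soc.}, 48:883--890, 1942.

\end{thebibliography}

\end{document}
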